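\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{hyperref}
\newcommand{\bs}{\boldsymbol}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cJ}{\mathcal{J}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title[The optimal number of thresholds in ruin models]{Finiteness of the Optimal Number of Thresholds Is Undecidable in Ruin Models with Phase-Type Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a Cram\'er--Lundberg model in which an insurer chooses, depending on its surplus, between two compound Poisson regimes with phase-type claims. It minimizes the probability of ruin, either over all time or before an exponential epoch with a given rational rate. We prove that no algorithm can decide, from rational parameters, whether the exact minimum is attained by a rule with finitely many thresholds. When it is, the number of thresholds required has no computable bound. Both statements hold even if one regime has exponential claims; the number of phases of the other is part of the input. For all-time ruin we also show that one threshold suffices if both regimes have exponential claims, that finitely many suffice if the adjustment coefficients differ, and that infinitely many can be necessary with three phases.
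\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask how many thresholds are needed to minimize the ruin probability of a risk process that can be run in two regimes. Boxma, Mandjes, Rutgers and Scheinhardt \cite{BMRS} determine the ruin probability when the regime changes at one given threshold, with explicit formulas for phase-type claims. Among the next steps they propose are to allow several thresholds and to optimize the threshold. We show that these two steps cannot be combined into an exact algorithm: one cannot even decide whether some finite list of thresholds is optimal.

\subsubsection*{Model and objectives}
Let $Y_1$ and $Y_2$ be independent compound Poisson processes with drifts $r_i<0$, arrival rates $\lambda_i>0$ and phase-type claim sizes $B_i$. Throughout we assume the net profit conditions $\lambda_i\mathbb{E}B_i<|r_i|$. We call the pair \emph{rational} if the $r_i$, the $\lambda_i$ and the entries of the phase-type representations are rational numbers.

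A \emph{rule} is a predictable process $I$ with values in $\{1,2\}$. It gives the surplus process and ruin probability
\[
X(t)=u-\sum_{i=1}^2\int_{(0,t]}\mathbf 1_{\{I(s)=i\}}\,\dd Y_i(s),\qquad
p_I(u,\beta)=\mathbb P\Big(\inf_{t<T_\beta}X(t)<0\Big).
\]
Here $u\ge0$, and $T_\beta$ is an independent exponential time with rate $\beta\ge0$, with $T_0=\infty$. A rule is \emph{optimal} if it minimizes $p_I(u,\beta)$. A \emph{threshold rule} chooses the regime as a piecewise constant function of $X(t-)$. The jump points of this function are its \emph{thresholds}; they may accumulate only at infinity. The risk model of \cite{BMRS}, with threshold parameter $v$, uses regime 2 when the surplus is below $u-v$ and regime 1 otherwise.

\begin{theorem}\label{thm:main}
Fix a rational $\beta\ge0$. There is an algorithm that converts any two-counter machine into a rational pair $(Y_1,Y_2)$, with $B_1$ exponential, such that the following holds for every $u\ge0$.
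\begin{itemize}
\item[(i)] If the machine halts after $n$ steps, then some rule with finitely many thresholds is optimal, and every optimal threshold rule has at least $n$ thresholds.
\item[(ii)] If the machine does not halt, then no rule with finitely many thresholds is optimal.
\end{itemize}
\end{theorem}

Halting of two-counter machines is undecidable \cite{Min}, and a computable bound on $n$ would decide it. We therefore obtain the following.

\begin{corollary}
Fix a rational $\beta\ge0$ and any $u\ge0$. It is undecidable whether a rational pair has an optimal rule with finitely many thresholds. Among the pairs that have one, the number of thresholds needed is not bounded by any computable function of the input.
\end{corollary}

The number of phases of $B_2$ depends on the machine, and the result concerns exact optimality. We return to both points in Section~\ref{sec:disc}.

\subsubsection*{Motivation}
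Phase-type claims are popular because they reduce ruin problems to linear algebra. This remains true locally under optimal control: between consecutive thresholds, the minimal ruin probability is a matrix-exponential function. It is therefore natural to expect that the roots of the two Lundberg equations reveal whether the optimal rule eventually settles on one regime. Proposition~\ref{prop:easy} confirms this for $\beta=0$ and distinct adjustment coefficients. Theorem~\ref{thm:main} shows that no effective criterion covers all pairs.

\subsubsection*{Related literature}
For ruin probabilities with prescribed thresholds we refer to \cite{BMRS} and \cite[Chapter VIII]{AA}. Minimizing ruin probabilities through an optimality equation is classical \cite{Sch}, and Lemma~\ref{lem:hjb} follows that approach.

The closest results that we know of concern \emph{solvency games}, in which a gambler chooses among finitely many integer-valued bets. Berger, Kapur, Schulman and Vazirani \cite{BKSV} showed that the optimal bet need not be eventually constant in the fortune. Guilmant, Luca, Mayr, Ouaknine and Worrell \cite{GLMOW} showed that it need not be eventually periodic. Piribauer and Baier \cite{PB} proved that optimizing the termination probability of one-counter Markov decision processes is at least as hard as the Positivity problem for linear recurrences. In continuous time, Majumdar, Salamati and Soudjani \cite{MSS} reduced the bounded continuous Skolem problem to the optimality of stationary policies in finite Markov decision processes. As in \cite{MSS,PB}, we encode signed dynamics in the difference between the values of two actions. Those reductions simulate linear dynamics and do not give undecidability.

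Simulating machines by piecewise constant velocities is an idea found in \cite{AMP}, and counter machines were used for queueing systems in \cite{Gam}. Baeumer and Kresin \cite{BK} prove an undecidability result for Hawkes processes with the nonlinearity $x^+$. In our model there is no lattice and no control state. The optimal rule is governed by one scalar equation, which for $\beta=0$ reads $D=G-G*D^+$, and a single matrix-exponential function $G$ is both its kernel and its forcing. The main work is to make this equation create an increasingly precise lattice by itself, and to make its sign changes stop altogether when the machine halts.

\subsubsection*{Organization}
Section~\ref{sec:prelim} derives the scalar equation and treats three cases directly. Section~\ref{sec:ph} shows that every kernel occurs, up to an exponential factor. Section~\ref{sec:machine} encodes a machine in a function on a cyclic group, and Section~\ref{sec:kernel} turns this function into a kernel. Section~\ref{sec:sim} proves Theorem~\ref{thm:main}, and Section~\ref{sec:disc} concludes.

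\section{Preliminaries}\label{sec:prelim}

We write $*$ for convolution on $[0,\infty)$, $\hat f$ for the Laplace transform of $f$, and $x^\pm=\max\{\pm x,0\}$. A function is \emph{matrix-exponential} if its transform is a strictly proper rational function. Set
\[
k_i(x):=\frac{\lambda_i}{|r_i|}\,\mathbb P(B_i>x),\qquad \beta_i:=\frac{\beta}{|r_i|}.
\]

\subsection{The optimality equation}
For $\Phi\in C^1[0,\infty)$, extended by zero to negative arguments, let $\dd\Phi=\Phi(0)\delta_0+\Phi'(x)\,\dd x$ and $H_i:=(k_i+\beta_i)*\dd\Phi-\beta_i$. The optimality equation and the \emph{switching function} $D$ are
\begin{equation}\label{eq:hjb}
\Phi'=\min\{H_1,H_2\},\qquad D:=H_1-H_2 .
\end{equation}

\begin{lemma}\label{lem:hjb}
The function $\Phi(u)=1-\inf_Ip_I(u,\beta)$ solves \eqref{eq:hjb}. For any $u\ge0$, a threshold rule is optimal if and only if, away from its thresholds, it uses regime $2$ on $\{D>0\}$ and regime $1$ on $\{D<0\}$.
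\end{lemma}

\begin{proof}
Given $\Phi(0)$, \eqref{eq:hjb} is a Volterra equation for $\Phi'$ with a Lipschitz nonlinearity. It has a unique solution, which depends continuously on $\Phi(0)$. Picard iteration shows that $\Phi'\le0$ if $\Phi(0)=0$, and that $\Phi'\ge0$ if $\Phi(0)=1$. So for each $L>0$ there is a solution with $\Phi(0)\in[0,1]$ and $\Phi(L)=1$.

The generator of regime $i$ maps $\Phi$ to $|r_i|(\Phi'-k_i*\dd\Phi)$. With $D_1:=D^+$ and $D_2:=D^-$, Dynkin's formula at the exit time $\tau$ from $[0,L]$ gives
\begin{equation}\label{eq:dynkin}
\mathbb E\big[e^{-\beta\tau}(1-\Phi(X(\tau)))\big]=1-\Phi(u)+\mathbb E\int_0^\tau e^{-\beta t}\,|r_{I(t)}|\,D_{I(t)}(X(t))\,\dd t .
\end{equation}
Here $\tau<\infty$, since $X(t)\to\infty$ under every rule by the martingale law of large numbers. The integral vanishes for the rule that uses regime 2 precisely on $\{D>0\}$. Hence $1-\Phi(u)$ is the minimal probability of ruin before $T_\beta$ and before reaching $L$. In particular, on $[0,L]$ it lies between $0$ and the all-time ruin probability of $Y_1$.

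Let $L\to\infty$ along a sequence for which $\Phi(0)$ converges. We obtain a solution with $0\le\Phi\le1$ and $\Phi(\infty)=1$. For this solution, the left-hand side of \eqref{eq:dynkin} tends to $p_I(u,\beta)$ as $L\to\infty$. Thus $1-\Phi$ is the minimal ruin probability, and a rule is optimal if and only if the integral up to ruin vanishes. Phase-type densities are positive on $(0,\infty)$, so before ruin $X$ spends positive expected time in every open subinterval of $(0,\infty)$. This gives the second claim.
\end{proof}

Define the matrix-exponential \emph{kernel} $G$ of the pair by
\begin{equation}\label{eq:G}
1+\hat G(s)=\frac{1-\hat k_2(s)-\beta_2/s}{1-\hat k_1(s)-\beta_1/s}.
\end{equation}

\begin{lemma}\label{lem:D}
We have
\begin{equation}\label{eq:D}
D(x)=\Phi(0)G(x)+\beta_2-\beta_1-\beta_1\int_0^xG(s)\,\dd s-(G*D^+)(x).
\end{equation}
Unless $D\equiv0$, the zeros of $D$ are isolated. Hence some rule with finitely many thresholds is optimal if and only if $D$ is eventually nonnegative or eventually nonpositive.
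\end{lemma}

\begin{proof}
Put $K_i=k_i+\beta_i$. By \eqref{eq:G} we have $K_1-K_2=G*(\delta_0-K_1)$, and by \eqref{eq:hjb} we have $(\delta_0-K_1)*\dd\Phi=\Phi(0)\delta_0-\beta_1-D^+$. Together these give \eqref{eq:D}.

Fix $x_0\ge0$. Since $G$ is entire, \eqref{eq:D} can be written as $D(x)=f(x)-\int_{x_0}^xG(x-s)D^+(s)\,\dd s$ for all $x\ge0$, with $f$ entire. If $f\equiv0$, Gronwall's lemma gives $D\equiv0$. Otherwise $f$ has some finite order $n\ge0$ at $x_0$, and Gronwall's lemma gives $D(x)=f(x)+O(|x-x_0|^{n+1})$.
\end{proof}

\subsection{Three cases that can be settled directly}
The adjustment coefficient $\gamma_i>0$ is defined by $\hat k_i(-\gamma_i)=1$. The next result is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:easy}
Let $\beta=0$.
\begin{itemize}
\item[(a)] If $B_1$ and $B_2$ are exponential, some rule with at most one threshold is optimal.
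\item[(b)] If $\gamma_1\ne\gamma_2$, some rule with finitely many thresholds is optimal.
\item[(c)] Let $r_1=r_2=-1$, $\lambda_1=\frac1{14}$ and $\lambda_2=\frac18$. Let $B_1$ be ${\rm Erlang}(3,1)$, and let $B_2$ be the equal mixture of ${\rm Exp}(1)$ and ${\rm Erlang}(3,1)$. Then the optimal threshold rule has infinitely many thresholds.
\end{itemize}
\end{proposition}

\begin{proof}
(a) If $B_i$ has rate $\mu_i$, then $H_i>0$ and $H_i'=-\mu_iH_i+k_i(0)\min\{H_1,H_2\}$. So $H_1/H_2$ solves an autonomous scalar differential equation with locally Lipschitz right-hand side, and is monotone.

(b) Say $\gamma_1>\gamma_2$. Rescale so that $\Phi(0)=1$, put $w=\Phi'$, and let a tilde denote multiplication by $e^{\gamma_1x}$. There is $c>0$ such that $\tilde k_i(x)>c\,(1-\int_0^x\tilde k_i)$ for all $x$. For $i=2$ this holds because the bracket is eventually negative. For $i=1$ it holds because $k_1(x)$ is asymptotically a multiple of $x^ne^{-bx}$ with $b>\gamma_1$ \cite[Chapter IX]{AA}. As $\tilde w=\min_i(\tilde k_i+\tilde k_i*\tilde w)$, there is no first point at which $\tilde w\le c$. Hence $\tilde w>c$.

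The renewal density $m=\sum_{n\ge1}\tilde k_1^{*n}$ is positive and continuous, and has a positive limit. We have $\tilde H_1=\tilde w+\tilde D^+=m-m*\tilde D^+$. It follows that $\tilde D^+$ is integrable and that $\tilde H_1$ has a limit $c'\ge c$. For every $L$ we then get $\liminf\tilde H_2\ge c'\int_0^L\tilde k_2$, which exceeds $c'$ for large $L$. So $D$ is eventually negative.

(c) With $z=s+1$, a common factor $z-\frac12$ cancels in \eqref{eq:G}, leaving
\[
1+\hat G(s)=\big(z^2+\tfrac38z+\tfrac18\big)\big/\big(z^2+\tfrac37z+\tfrac17\big).
\]
Here $D(0)\neq 0$ and $D\in C^1$. By \eqref{eq:D}, $D$ solves a second-order linear differential equation between consecutive zeros. Its characteristic polynomial is the numerator where $D>0$, and the denominator where $D<0$. Both have non-real roots. So after the first zero, the two signs alternate on intervals of lengths $16\pi/\sqrt{23}$ and $14\pi/\sqrt{19}$.
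\end{proof}

\section{Prescribed kernels for phase-type jumps}\label{sec:ph}

The equation $D=G-G*D^+$ is preserved when $D$ and $G$ are multiplied by the same exponential. This leaves enough room to realize any kernel. The existence of a phase-type representation below also follows from O'Cinneide's theorem \cite{OC}, but we need a rational one.

\begin{lemma}\label{lem:ph}
Let $\beta\ge0$ be rational and let $G_0\not\equiv0$ be matrix-exponential with $\hat G_0\in\mathbb Q(s)$. For every integer $\mu$ above a computable bound, one can compute a rational pair with kernel $G(x)=e^{-2\mu x}G_0(x)$ and with
\[
r_1=-1,\qquad\lambda_1=\mu/2,\qquad B_1\sim{\rm Exp}(\mu),\qquad r_2=-1/(1+\hat G(0)).
\]
\end{lemma}

\begin{proof}
Write $G_0(x)=\bs c^\top e^{\bs Ax}\bs b$ with rational entries and $\|\bs c\|_1=1$. With the stated choices, \eqref{eq:G} is equivalent to $k_2(x)=k_1(x)-G(x)+(G*k_1)(x)-\beta\int_x^\infty G$. Evaluating the integrals gives $k_2(x)=q_0e^{-\mu x}-\bs c^\top e^{(\bs A-2\mu)x}\bs b_0$, where
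\[
q_0=\tfrac\mu2\big(1+\bs c^\top(\mu-\bs A)^{-1}\bs b\big),\qquad
\bs b_0=\bs b+\tfrac\mu2(\mu-\bs A)^{-1}\bs b+\beta(2\mu-\bs A)^{-1}\bs b .
\]
Thus $-k_2'(x)=e^{-\mu x}\big(\mu q_0+\bs c^\top e^{(\bs A-\mu)x}\bs b_1\big)$ with $\bs b_1=(\bs A-2\mu)\bs b_0$. As $\mu\to\infty$ we have $\mu q_0\sim\mu^2/2$, $\bs b_1=O(\mu)$, $r_2\to-1$ and $\int k_2\to\frac12$. The last limit gives the net profit condition.

Consider a Markov chain on states $(i,+)$, $(i,-)$ and an absorbing state $0$. From $(i,\pm)$ it jumps to $(j,\pm)$ at rate $A_{ij}^+$, to $(j,\mp)$ at rate $A_{ij}^-$, and to $0$ at rate $\mu-\sum_j|A_{ij}|$. Its generator $\bs U$ acts on vectors $(\bs x,-\bs x,0)$ as $\bs A-\mu$ acts on $\bs x$. Hence
\[
-k_2'(x)=\bs\pi^\top e^{(\bs U-\mu)x}\bs g,\qquad \bs\pi=(\bs c^+,\bs c^-,0),\qquad\bs g=\mu q_0\bs 1+(\bs b_1,-\bs b_1,0).
\]
For large $\mu$ the vector $\bs g$ is positive, and so is $\bs h=(\mu-\bs U)^{-1}\bs g$. Let $\bs\Delta={\rm diag}(\bs h)$. Then $\bs S=\bs\Delta^{-1}(\bs U-\mu)\bs\Delta$ has nonnegative off-diagonal entries and negative row sums, and $\bs a=\bs\Delta\bs\pi/\bs\pi^\top\bs h$ is a probability vector. Finally $k_2(x)=(\bs\pi^\top\bs h)\,\bs a^\top e^{\bs Sx}\bs 1$, so we take $B_2\sim{\rm Ph}(\bs a,\bs S)$ and $\lambda_2=|r_2|\,\bs\pi^\top\bs h$.
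\end{proof}

\section{Counter machines as transfers between cells}\label{sec:machine}

Fix a two-counter machine, started with both counters zero. From now on, $c$ denotes a large constant that depends only on the machine and may change from line to line.

\subsection{Moves}
We draw the machine as a flow chart of \emph{blocks} joined by directed \emph{links}. There is one start block and one halt block. The other blocks are zero tests (one entry, two exits), junctions (two entries, one exit) and relays (one entry, one exit). A link may increment one counter, or decrement one that is known to be positive. By inserting relays, we ensure that there are no loops and that any two blocks are joined by at most one link, counting both directions.

We use five positive real registers $z_0,\dots,z_4$, initially $(2,1,1,1,1)$. For $i=1,2$, the value $n$ of counter $i$ is encoded by $z_i/z_0=4^n/2$. Registers 3 and 4 record the route taken through the junctions, as in reversible computation \cite{Ben}.

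Each block has its own \emph{cells}. A \emph{station} is a list of five cells that hold the registers. A \emph{move} $j$ has a support $S_j$ of six cells and a velocity vector $v_j$ that vanishes outside $S_j$. It changes the contents of the cells at velocity $v_j$ until a cell becomes empty; the other five cells of $S_j$ then form the next station. The start block and each relay consist of one station. The other moves and stations are as follows, where cells holding untouched registers are not mentioned.
\begin{itemize}
\item[$\circ$] A \emph{link} from station $(a_0,\dots,a_4)$ to station $(b_0,\dots,b_4)$ consists of five moves. Move $i$ has support $\{b_0,\dots,b_i,a_i,\dots,a_4\}$. It drains $a_i$ at rate $1$ and fills $b_i$ at rate $\Lambda$. To increment or decrement counter $i$, this rate is $4\Lambda$ or $\Lambda/4$ instead.
\item[$\circ$] A \emph{test} of counter $i$ receives $z_0$ and $z_i$ in cells $p$ and $q$. Its first move drains $p$ and $q$ and fills a cell $m$. If $p$ is emptied, a second move drains $m$ and fills $q$ and a cell $p'$. If $q$ is emptied, a second move drains $m$ and fills $p$ and a cell $q'$. All rates are $1$. The two exits hold the original $z_0,z_i$ in $(p',q)$ and $(p,q')$, respectively.
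\item[$\circ$] A \emph{junction} receives $z_3$ in a cell $m$, and $z_4$ in a cell $p$ or a cell $q$, depending on the entry. Its only move drains $m$ and fills $p$ and $q$, at rate $1$. At the exit, $p$ and $q$ are registers 3 and 4.
\item[$\circ$] The \emph{halt block} has one move $h$, which fills a sixth cell at rate $1$ and never ends.
\end{itemize}
Let $\rho\ge2^{10}$ be a power of $4$ that exceeds the number of cells, and put $\Lambda=\rho^{10}$. Let $\cJ$ be the set of moves. The \emph{exact run} $j_0,j_1,\ldots$ follows the machine, and it reaches $h$ if and only if the machine halts. Station $n$ is the one at which $j_n$ starts, and $\Sigma_n$ is its total content. A \emph{$\delta$-run} applies the same linear maps between stations as the exact run, except that move $n$ may add an error of size at most $\delta(2\rho)^n$ to each cell of station $n+1$.

\begin{lemma}\label{lem:run}
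\begin{itemize}
\item[(a)] A station is contained only in the supports of the move that leads to it and the move that leaves it.
\item[(b)] In the exact run, each cell of station $n$ holds at least $(4\rho)^n/c$. For $m\le n$ we have $2^{n-m}/c\le\Sigma_n/\Sigma_m\le c\,(\rho/4)^{3(n-m)}$.
\item[(c)] If $\delta\le1/c$, all contents in a $\delta$-run have relative error at most $1/10$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A station inside a link contains cells of two blocks. It can therefore only be contained in supports of that link, and among these only the two adjacent ones qualify. A station inside a block is contained in a support of a link only if it is an end of that link. The moves within a block are checked from the list above.

(b) A link multiplies each register by a factor in $[\Lambda/4,4\Lambda]$. A test restores the registers. At its middle station it holds the minimum and the difference of two numbers, one of which is at least twice the other. A junction decreases neither the smallest register nor the total, and at most doubles the total. A link followed by a block takes five to seven moves. It remains to note that $(4\rho)^7\le\Lambda/4$ and $8\Lambda\le(\rho/4)^{15}$.

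(c) A complete link or block acts by a nonnegative matrix, so it does not amplify relative errors. By (b), move $n$ adds a relative error of at most $c\delta2^{-n}$. The subtraction in a test temporarily multiplies the relative error by at most $3$.
\end{proof}

\subsection{The interaction function}
If move $k$ can directly follow move $j$, then $S_k\setminus S_j$ is a single cell $q$, and $v_k(q)\ge1$. For such cells put $w_j(q)=\rho^{-5/2}/v_k(q)$, and for all other cells put $w_j(q)=1$. For a vector $z$ of contents of all cells, define
\[
\ell_j(z):=\sum_{q\notin S_j}w_j(q)\,z(q).
\]
The cell emptied just before a move is never the cell newly filled just after it. Hence
\begin{equation}\label{eq:succ}
\ell_j(v_j)=0,\qquad\text{and}\qquad \ell_k(v_j)=-1,\quad\ell_j(v_k)=\rho^{-5/2}\quad\text{if $k$ can follow $j$.}
\end{equation}

We add three symbols to $\cJ$. The symbol $\star$ stores the initial contents $z^0$, while $\diamond$ and $\dagger$ serve to stop the system. For small parameters $\varepsilon,\zeta>0$, define a matrix on $\cJ\cup\{\star,\diamond,\dagger\}$ by
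\begin{gather*}
R_{jk}=-\ell_j(v_k),\qquad R_{j\star}=\varepsilon-\ell_j(z^0)-\sum_{l\in\cJ}R_{jl}\qquad(j,k\in\cJ),\\
R_{h\diamond}=R_{\diamond h}=1,\qquad R_{\dagger h}=R_{\dagger\diamond}=2,\\
R_{\dagger k}=-3\quad(k\ne h,\diamond,\dagger),\qquad R_{k\dagger}=-\zeta^{-5/2}\quad(k\ne\dagger).
\end{gather*}
The diagonal is zero, and all remaining entries are $-1$.

To make the matrix translation invariant, we identify its $n_0$ indices with the residues $10,10^2,\dots,10^{n_0}$ modulo $N=10^{n_0+1}$. Residues modulo $N$ are called \emph{classes}. These $n_0$ classes are \emph{special}, and the others are \emph{idle}. The differences $j-k$ of distinct special classes are distinct. We may therefore define $R(j-k):=R_{jk}$ for special $j,k$, and $R(d):=-H$ for all other $d\in\mathbb Z_N$, where $H$ is a large parameter.

\begin{lemma}\label{lem:idle}
If $d$ is idle, then $R(d-k)=-H$ for all but at most two special $k$.
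\end{lemma}

\begin{proof}
An exceptional $k$ satisfies $d\equiv k+i-l$ with $i,l$ special and $l\notin\{k,i\}$. Two such representations give $k+i+l'=k'+i'+l$. Comparing decimal digits yields $l=l'$ and $\{k,i\}=\{k',i'\}$.
\end{proof}

\section{Construction of the kernel}\label{sec:kernel}

From here on we write $t$ for the surplus level and think of it as time. Window $n$ is the interval $[2\pi n,2\pi(n+1))$. Its center is $t_n=(2n+1)\pi$ and its class is $n$ modulo $N$. Let $P=2\pi N$.

The kernel will confine $D^+$ to narrow pulses near the centers of the windows. A pulse of class $k$ raises later windows of class $d$ in proportion to $R(d-k)$. Every pulse also deepens the troughs between the centers, and this is what makes the computation increasingly precise.

There are six rational parameters, chosen in the order
\begin{equation}\label{eq:order}
1/H,\quad\varepsilon,\quad a,\quad\zeta,\quad\nu_0,\quad\eta,
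\end{equation}
each sufficiently small in terms of the machine and the earlier parameters. We take $\zeta$ to be a rational square. The constants $c$ depend on none of the parameters. Constants in $O(\cdot)$ may depend on all of them except $\eta$.

\subsection{Definition}
Let $J(t)=\big(\sin(t/2)/(N\sin(t/2N))\big)^2$ be the Fej\'er kernel, and put
\begin{gather*}
g(t)=\sum_{d\in\mathbb Z_N}R(d)J(t-2\pi d),\\
\Gamma(t)=g(t)-\eta^{-2}(1-\cos t),\qquad K(t)=\Gamma(t)+a\,e^{-\eta^7t}.
\end{gather*}
The function $\Gamma$ lies in the span $\mathcal T$ of the functions $e^{ikt/N}$, $|k|\le N$. Since $g(2\pi d)=R(d)$ and $g'(2\pi d)=0$,
\begin{equation}\label{eq:hermite}
g(2\pi d+x)=R(d)+O(1-\cos x),\qquad|x|\le3\pi/2 .
\end{equation}

Let $\nu$ be the measure with an atom at each of $t_0,\dots,t_{N-1}$. The atoms of the classes in $\cJ\cup\{\star\}$ have mass $1$, and all others have mass $\nu_0$. We want the system to start as if $\nu$ described its past pulses. To achieve this we add a rapidly oscillating term, which is large as a forcing but negligible as a kernel.

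The measure $\delta_0+\nu$ has $N+1$ atoms modulo $P$, so its Toeplitz moment matrix of order $N+1$ is positive definite. Hence there is a smooth positive $P$-periodic function $\varrho$ with $\int_0^Pf\varrho=\int f\,\dd(\delta_0+\nu)$ for all $f\in\mathcal T$. It is the Bernstein--Szeg\H{o} density, a multiple of $|\Pi_N(e^{it/N})|^{-2}$, where $\Pi_N$ is the $N$th orthogonal polynomial of the moments \cite[\S1.7]{Sim}. Put
\[
F_0(t)=\pi\varrho(t)\,\big(1-|t-P|/P\big)^+\sin(\eta^{-16}t^2),
\]
which is supported on $[0,2P]$. For real $\omega$ and $|k|\le N$,
\begin{equation}\label{eq:chirp}
|\hat F_0(i\omega)|=O(\eta^8),\qquad\int e^{ikt/N}F_0^+(t)\,\dd t=\int e^{ikt/N}\,\dd(\delta_0+\nu)+O(\eta^8).
\end{equation}
The first bound is uniform in $\omega$, by van der Corput's second-derivative estimate \cite[\S VIII.1]{St}. For the second, note that the translates of the tent function by multiples of $P$ sum to $1$, and that $\sin^+-1/\pi$ has a bounded primitive. Then discard $[0,\eta^8]$ and integrate by parts.

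\begin{lemma}\label{lem:rational}
One can compute a real algebraic $\alpha$ and a matrix-exponential function $F$ with $|F(t)-F_0(t)|\le\eta^{16}e^{-t}$ such that, for
\[
G_\ast:=F-\eta^6K,
\]
the transform of $e^{\alpha t}G_\ast(t)$ belongs to $\mathbb Q(s)$.
\end{lemma}

\begin{proof}
The frequencies and the decay rate of $K$ are rational. Since $4$ divides $N$, its real coefficients lie in the Galois extension $\mathbb Q(\cos(2\pi/N))$. Let $\alpha$ be an integer multiple of $\cos(2\pi/N)$, so large that its other conjugates are at most $\alpha-4$. The sum of the Galois conjugates of $e^{\alpha t}K(t)$ has its transform in $\mathbb Q(s)$. It equals $e^{\alpha t}(K(t)+K_1(t))$, where $e^{4t}K_1(t)$ is bounded.

Take an integer $q\in(\alpha-2,\alpha-1]$. The function $e^{(\alpha-q)t}(F_0+\eta^6K_1)(t)$ is a Lipschitz function of $e^{-t}\in[0,1]$. Using Bernstein polynomials, approximate it within $\eta^{16}$ by $\Pi(e^{-t})$, where $\Pi$ has rational coefficients. Then $F(t)=e^{(q-\alpha)t}\Pi(e^{-t})-\eta^6K_1(t)$ is as required.
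\end{proof}

Until the proof of Theorem~\ref{thm:main}, $D$ denotes the solution of
\begin{equation}\label{eq:core}
D=G_\ast+\iota-G_\ast*D^+ ,
\end{equation}
where $\iota$ is an arbitrary continuous function with $|\iota|\le\eta^{16}$.

\subsection{The start}
Let $T=4P$. For $t\ge T$ define
\begin{gather*}
\mathfrak m_t(\dd r)=\nu(\dd r)+D^+(r)\mathbf 1_{[T,t]}(r)\,\dd r,\\
y(t)=a\,\nu(\mathbb R)\,e^{-\eta^7(t-T)}+a\int_T^te^{-\eta^7(t-r)}D^+(r)\,\dd r .
\end{gather*}

\begin{lemma}\label{lem:start}
For $t\ge T$ we have $\eta^{-6}D(t)=(\Gamma*\mathfrak m_t)(t)+y(t)+\mathcal E(t)$, where
\[
|\mathcal E(t)|\le O(\eta)+O(\eta^{-6})\int_T^te^{-(t-r)}D^+(r)\,\dd r .
\]
\end{lemma}

\begin{proof}
Equation \eqref{eq:core} reads
\begin{equation}\label{eq:split}
D=(F+\iota-F*D^+)+\eta^6K*(D^+-\delta_0).
\end{equation}
By \eqref{eq:chirp}, convolution with $F$ has norm $O(\eta^8)$ on $L^2(0,T)$. Also $\eta^6K=O(\eta^4)$. In $L^2(0,T)$ we thus get first $\|D^+\|=O(1)$, and then $\|D^+-F_0^+\|=O(\eta^4)$. Using \eqref{eq:chirp} again, for $b\in[2P,T]$ and $t\ge b$,
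\begin{equation}\label{eq:past}
\big(K*(D^+\mathbf 1_{[0,b]}-\delta_0)\big)(t)=(\Gamma*\nu)(t)+a\,\nu(\mathbb R)\,e^{-\eta^7(t-T)}+O(\eta^2).
\end{equation}
The right-hand side equals $O(1)-\eta^{-2}\nu(\mathbb R)(1+\cos t)$, so its positive part has integral $O(\eta)$ over $[2P,T]$. The first bracket in \eqref{eq:split} has $L^2$ norm $O(\eta^8)$ on this interval. Taking $b=t$, we conclude that $\int_{2P}^TD^+=O(\eta^7)$.

We have $|F(t)|=O(e^{-t})$ everywhere and $|F(t)|\le\eta^{16}$ for $t\ge2P$. Hence $F+\iota-F*(D^+\mathbf 1_{[0,T]})=O(\eta^7)$ on $[T,\infty)$. The claim follows from \eqref{eq:split} and \eqref{eq:past} with $b=T$.
\end{proof}

\subsection{One period}
Let $M_d(t)$ be the mass of $\mathfrak m_t$ in the windows of class $d$, and let $M=\sum_dM_d$. Define
\begin{gather*}
s_d=\sum_kR(d-k)M_k,\qquad Z(t)=-\int e^{ir}\,\mathfrak m_t(\dd r),\qquad Q=\eta^{-2}(M-|Z|),\\
e_d=s_d-Q,\qquad\sigma(t)=\max_{T\le r\le t}\max_d\,(s_d+y)(r),\qquad\Theta(t)=\int_T^t\sqrt{\sigma/M}\;\frac{\dd M}{M}.
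\end{gather*}
We call $e_d$ the \emph{level} of class $d$, and $e_d+y$ its \emph{raised level}. The quantity $Q$ is the loss caused by the positive width of the pulses, and $Q(T)=0$. We take $\nu_0$ so small that the atoms of mass $\nu_0$ together contribute at most $\varepsilon/2$ to $M$ and to each $|s_d|$. Then $s_{j_0}(T)\in[\varepsilon/2,2\varepsilon]$. Since $y\le aM$ and $R\le c$, we have $\varepsilon/2\le\sigma\le cM$.

The times $T,T+P,T+2P,\ldots$ are \emph{checkpoints}, and $\Delta$ denotes the increment from one checkpoint to the next. Class $d$ \emph{fires} in a period if $\Delta M_d>0$. Put
\[
\phi(x)=(x^+)^{3/2},\qquad\tau=\tfrac{4\sqrt2}{3}\,\eta^7M^{-1/2}.
\]

\begin{lemma}\label{lem:period}
Consider a checkpoint at which $\Theta\le\eta^{-1/2}$. Up to the next checkpoint, $y\le ca\sigma/\varepsilon$, and $D<0$ at the ends of the windows. During one period, $M$, $Q$, $y$, $\sigma$ and the $s_d$ change by $O(\eta^6\sigma)$. Moreover, with $f_d=e_d+y$ and some $\vartheta=O(\eta)$,
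\begin{gather}
|\Delta M_d-\tau\phi(f_d)|\le\vartheta\tau\sigma^{3/2},\qquad\Delta M_d=0\quad\text{if }f_d\le-\vartheta\sigma,\label{eq:dM}\\
0\le\Delta Q\le\frac{\tau}{5M}\Big(\sum_d(f_d^+)^{5/2}+\vartheta\sigma^{5/2}\Big).\label{eq:dQ}
\end{gather}
These bounds also hold with $f_d=e_d$ and $\vartheta=ca/\varepsilon+O(\eta)$.
\end{lemma}

\begin{proof}
Write $Z=|Z|e^{i\theta}$ with $\theta$ continuous and $\theta(T)=0$. For $t$ in window $n$, of class $d$, put $x=t-t_n-\theta(t)$. Then
\begin{equation}\label{eq:Z}
\theta'=\frac{\sin x}{|Z|}\,D^+,\qquad Q'=\eta^{-2}(1-\cos x)\,D^+,
\end{equation}
and
\[
\eta^{-2}\int(1-\cos(t-r))\,\mathfrak m_t(\dd r)=Q+\eta^{-2}|Z|(1-\cos x).
\]
We work up to the first time at which $|\theta|=1$, $|Z|=M/2$ or $|\mathcal E|=\sigma$. Lemma~\ref{lem:start} gives $\eta^{-6}D\le O(M)-\eta^{-2}|Z|(1-\cos x)$. So $D\ge0$ forces $x=O(\eta)$, and all mass lies within $\pi/2$ of a window center. We may thus apply \eqref{eq:hermite}, which gives
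\begin{equation}\label{eq:shape}
\eta^{-6}D=s_d+y+\mathcal E-(1+O(\eta^2))\big(Q+\eta^{-2}|Z|(1-\cos x)\big).
\end{equation}
Hence $D\le2\eta^6\sigma$. Wherever $D>0$, we have $Q\le3\sigma$ and $|x|\le c\eta\sqrt{\sigma/M}\le c\eta$. As $Q$ increases only at such times, $Q\le3\sigma$ throughout, so $|Z|=(1+O(\eta^2))M$.

By \eqref{eq:Z}, $x$ increases at speed at least $\frac12$ within a window. So each window receives mass at most $c\eta^7\sigma$. This gives $\mathcal E=O(\eta\sigma)$ and $y\le a\nu(\mathbb R)+ca\sigma\le ca\sigma/\varepsilon$, as well as the bounds on the changes during a period. Also $|\theta|\le c\eta\Theta$. Therefore none of the three stopping conditions is met by the end of the period.

Now freeze all variables at their values at the checkpoint. During the period $\theta$ changes by $O(\eta^7\sqrt{\sigma/M})$. With $b=M/(2\eta^2)$, \eqref{eq:shape} becomes
\[
\eta^{-6}D=e_d+y-bx^2+O(\eta\sigma)\qquad\text{for }|x|\le c\eta\sqrt{\sigma/M},
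\]
and $D\le0$ in the rest of the window. Both \eqref{eq:dM} and \eqref{eq:dQ} follow from \eqref{eq:Z} and
\[
\int(f-bx^2)^+\,\dd x=\frac{4(f^+)^{3/2}}{3\sqrt b},\qquad\int bx^2(f-bx^2)^+\,\dd x=\frac{4(f^+)^{5/2}}{15\sqrt b}.
\]
The last assertion follows from $0\le y\le ca\sigma/\varepsilon$ and $e_d+y\le\sigma$.
\end{proof}

Unless stated otherwise, we use the version with $f_d=e_d$. By \eqref{eq:order}, $\vartheta$ is then smaller than any prescribed $1/c$. We record two consequences. At every checkpoint,
\begin{equation}\label{eq:sigma}
\sigma\le2\,\big(Q+\text{the largest level at any checkpoint so far}\big).
\end{equation}
If the current largest level $E$ satisfies $E\ge\sigma/c$, then
\begin{equation}\label{eq:quarter}
\Delta M\ge\tfrac12\tau E^{3/2},\qquad\Delta Q\le\frac{E\,\Delta M}{4M}.
\end{equation}

\section{Simulation of the machine}\label{sec:sim}

We read the mass of a move as the time for which it has been run. Accordingly, the contents of the cells are $z(t):=z^0+\sum_{k\in\cJ}(M_k(t)-1)v_k$. As long as only moves have fired, the definition of $R$ gives
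\begin{equation}\label{eq:ell}
e_j=\varepsilon_j-\ell_j(z)-Q,\qquad j\in\cJ,
\end{equation}
with constants $\varepsilon_j\in[\varepsilon/2,2\varepsilon]$.

\subsection{The computation}
The next lemma shows that the moves fire in the order of the exact run. The level of the firing move grows geometrically, which keeps it ahead of the loss $Q$. It grows more slowly than the registers, which keeps the relative errors summable.

\begin{lemma}\label{lem:stages}
There are checkpoints $T=T_0<T_1<\cdots$, one for each move of the exact run, with the following properties. Put $E_n=e_{j_n}(T_n)$ and $M^{(n)}=M(T_n)$, and call $[T_n,T_{n+1}]$ stage $n$. Whenever $j_n\ne h$:
\begin{itemize}
\item[(a)] In stage $n$ the move $j_n$ fires, and no class other than $j_n,j_{n+1}$ does. The levels at checkpoints are at most $2\rho E_n$, and $Q$ increases by at most $2E_n$.
\item[(b)] We have $\frac\rho2\big(M^{(n)}/M^{(n+1)}\big)^{1/3}E_n\le E_{n+1}\le2\rho E_n$ and $e_{j_n}(T_{n+1})\le-E_{n+1}/(4\rho)$.
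\item[(c)] At $T_{n+1}$, the cells outside station $n+1$ have absolute content at most $c_1\varepsilon(2\rho)^{n+1}$. The contents of the stations at $T_0,\dots,T_{n+1}$ form a $c_2\varepsilon$-run.
\end{itemize}
Here $c_1,c_2$ depend only on the machine. Throughout these stages $\Theta\le c$.
\end{lemma}

\begin{proof}
Assume the claims for all stages before $n$, and write $j=j_n$ and $k=j_{n+1}$. The steps below are verified together, by induction over the checkpoints of stage $n$. The constant in \eqref{eq:scale} will not depend on $c_1,c_2$, because $\varepsilon$ is chosen after them.

\emph{Step 1: orders of magnitude.}
During the stage, the cell that $j$ has to empty is never overdrawn by more than $c\varepsilon(2\rho)^n$; see Steps 3 and 4. The mass used by a move is the amount that it drains from a cell, and $z$ is affine in the masses. Lemma~\ref{lem:run}(b),(c) therefore gives $\Sigma_n/c\le M\le c\Sigma_n$ during stage $n$, and
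\[
M\le c\,(\rho/4)^{3(n-m)}M^{(m)},\qquad m\le n .
\]
Multiplying the inequalities in (b), we find $E_m\le c\,2^{m-n}E_n$ and $E_n\le2\varepsilon(2\rho)^n$. By (a) and \eqref{eq:sigma}, during the stage
\begin{equation}\label{eq:scale}
Q+\sigma\le cE_n\le c\varepsilon(2\rho)^n\le c\varepsilon2^{-n}M .
\end{equation}
In particular, the stage adds at most $c\,2^{-n/2}$ to $\Theta$, so that Lemma~\ref{lem:period} applies.

\emph{Step 2: the other classes do not fire.}
By \eqref{eq:dM} and \eqref{eq:scale}, it suffices to show that their levels are at most $-E_n/c$.

Until half of move $j$ is done, every cell of station $n$ holds at least $(4\rho)^n/c$. Afterwards the same is true of station $n+1$. No cell holds less than $-c\varepsilon(2\rho)^n$. By \eqref{eq:ell}, a move whose support does not contain the station in question has level at most $-(4\rho)^n/c$. By Lemma~\ref{lem:run}(a), the only exceptions besides $j$ are $j_{n-1}$ in the first half and $k$ in the second half. In the first half, the level of $j_{n-1}$ starts at most at $-E_n/(4\rho)$ and decreases, by \eqref{eq:succ}.

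The classes $\star,\diamond,\dagger$ have level at most $-M/c$, since $M\ge7$ and $M_h\le1+c\varepsilon M$.

For the idle classes we claim that three distinct moves have mass at least $M/c$. Before three links are completed, this is true because $M\le c$. Later, the last three completed links are distinct, and each contains a move that carried the largest register. By Lemma~\ref{lem:idle}, an idle class has $s_d\le cM-HM/c$. We choose $H$ so large that this is at most $-M$, and remains so if $M$ grows by a further factor $3$.

\emph{Step 3: move $j$ fires alone.}
This phase lasts until the first checkpoint at which $e_k\ge-e_j$. Before then, \eqref{eq:ell} gives $\ell_k(z)\ge-Q$, which limits the overdraft. Since $R_{jj}=0$, \eqref{eq:quarter} gives
\[
0\ge\Delta e_j=-\Delta Q\ge-e_j\,\Delta M/(4M).
\]
As $\Delta M/M$ is small, $e_jM^{1/3}$ does not decrease. Hence
\begin{equation}\label{eq:solo}
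E_n/c\le\big(M^{(n)}/M\big)^{1/3}E_n\le e_j\le E_n .
\end{equation}
This justifies the use of \eqref{eq:quarter} and shows that $k$ does not fire. It also bounds $\Delta M$ from below, so the phase ends. During the phase $Q$ increases by at most $E_n$.

\emph{Step 4: move $k$ takes over.}
Let $E$ be the level of $j$ at the end of Step 3. Put $\xi=e_j/E$ and $\chi=e_k/E$, and let one period last $\tau\sqrt E$ units of a new clock. By \eqref{eq:succ}, \eqref{eq:dM} and \eqref{eq:dQ}, the pair $(\xi,\chi)$ follows an Euler scheme for
\[
\dot\xi=-\rho^{-5/2}\phi(\chi),\qquad\dot\chi=\phi(\xi),\qquad(\xi,\chi)(0)=(1,-1).
\]
The step size and the initial error are $O(\eta^6)$. While $\xi,\chi\le2\rho$, the error in the vector field is at most $c(\vartheta+E/M)\le c(\vartheta+\varepsilon)$.

The differential equation conserves $(\xi^+)^{5/2}+(\chi^+/\rho)^{5/2}$. The coordinate $\chi$ is nondecreasing and becomes positive after one time unit. So the solution reaches $(-1,\rho)$ at a finite time that depends only on $\rho$. By Gronwall's lemma, the scheme stays within $1/10$ of the solution until the corresponding checkpoint, which we call $T_{n+1}$. In this phase the masses grow by at most $cE$, and $Q$ grows by at most $c\varepsilon E$. Together with \eqref{eq:solo}, this proves (a) and (b).

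\emph{Step 5: the errors.}
We have $z(T_{n+1})=z(T_n)+mv_j+m'v_k$ with $m\ge0$ and $0\le m'\le cE_n$. By \eqref{eq:ell}, $|\ell_k(z(T_{n+1}))|\le c\varepsilon(2\rho)^n$. The cells outside $S_j\cup S_k$ have not changed. There are at most $\rho$ of them, and their weights are at most $1$. So the cell in $S_j\setminus S_k$, which has weight $1$, has absolute content at most $(\rho c_1+c)\varepsilon(2\rho)^n$. The cell in $S_k\setminus S_j$ has absolute content at most $(c_1+c)\varepsilon(2\rho)^n$. These constants $c$ do not depend on $c_1,c_2$. Taking $c_1$ large gives the first part of (c). The bound on the emptied cell determines $m$ up to an error of the same order, so taking $c_2$ large gives the second part.
\end{proof}

\subsection{Halting}
A class cannot switch itself off, because $R(0)=0$. This is the reason for the decaying term $y$. After the machine halts, $h$ and $\diamond$ excite each other and make $y$ large. The class $\dagger$ then fires only because it is raised by $y$. It suppresses all other classes, and stops firing when $y$ decays.

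\begin{lemma}\label{lem:halt}
If $j_n=h$ for some $n$, then $D$ is eventually nonpositive.
\end{lemma}

\begin{proof}
Let $M^\circ$ be the total mass of the classes in $(\cJ\cup\{\star\})\setminus\{h\}$ at $T_n$. We shall see that $M\le3M^\circ$ forever. Hence $\Theta\le c$, and $\star$ and the idle classes keep levels at most $-M^\circ/c$.

\emph{Phase 1.} The move $h$ fires alone until the first checkpoint at which $e_\diamond\ge-e_h/2$. Since $|s_\diamond-(M_h-M^\circ)|\le\varepsilon$, the estimates \eqref{eq:scale} and \eqref{eq:solo} hold as before. The phase ends with $|M_h-M^\circ|\le c\varepsilon M^\circ$, and $e_\dagger\le-M^\circ/2$ throughout. Every other move $j$ starts with level at most $-E_n/c$ and has $R_{jh}\le-1/c$. So it does not fire, and it ends with level at most $-M^\circ/c$. Its level only decreases afterwards.

\emph{Phase 2.} This phase lasts until the first checkpoint at which $e_\dagger+y\ge-\zeta M^\circ$. By the version of \eqref{eq:dM} with raised levels, only $h$ and $\diamond$ fire. Let $V$ be the mass added in this phase, and let $E=\max\{e_h,e_\diamond\}$. We claim that
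\[
E_n/c+V/4\le E\le cE_n+V\le M,\qquad Q\le cE_n+V/4 .
\]
The upper bound on $E$ follows from $R_{h\diamond}=R_{\diamond h}=1$. As long as the claim holds, \eqref{eq:sigma} gives $\sigma\le cE$, and \eqref{eq:quarter} gives $\Delta Q\le\Delta V/4$. Thus $e_h+e_\diamond$, which starts above $E_n/c$, increases by $\Delta V-2\Delta Q\ge\Delta V/2$. This proves the claim by induction.

Up to an error of $c(\varepsilon+a)M^\circ$, the raised level of $\dagger$ lies between $-M^\circ+\frac74V$ and $-M^\circ+2V$. So the phase ends, with $0.45\le V/M^\circ\le0.6$. Once $V\ge M^\circ/5$, \eqref{eq:quarter} gives $\Delta V\ge\eta^7M^\circ/c$. The last $M^\circ/5$ of the mass is therefore added within $c\eta^{-7}$ periods. At the end of the phase we thus have
\begin{equation}\label{eq:y}
aM^\circ/c\le y\le3aM^\circ .
\end{equation}

\emph{Phase 3.} We now use Lemma~\ref{lem:period} with raised levels, so that $\vartheta=O(\eta)$. Put
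\[
\xi=\frac{\max\{e_h,e_\diamond\}+y}{M^\circ},\qquad\chi=\frac{e_\dagger+y}{\zeta M^\circ},
\]
and let one period last $\Delta t'=\tau\sqrt{M^\circ}/\zeta$ units of a new clock. Initially $\xi\in[\frac1{10},1]$ and $\chi=-1+O(\eta^6)$. We consider clock times up to $c/a$, for as long as $\xi\le2$ and $\chi\le c$. Up to errors $O(\eta)M^\circ\Delta t'$,
\[
\zeta M^\circ\phi(\xi)\,\Delta t'\le\Delta(M_h+M_\diamond)\le2\zeta M^\circ\phi(\xi)\,\Delta t',\qquad\Delta M_\dagger=\zeta^{5/2}M^\circ\phi(\chi)\,\Delta t' .
\]
The time considered comprises at most $c\zeta\eta^{-7}/a$ periods. For small $\zeta$, we therefore keep $M\le3M^\circ$ and \eqref{eq:y}. The decay of $y$ then contributes between $-ca$ and $-a/c$ to $\Delta\chi/\Delta t'$. From the entries of $R$ and \eqref{eq:dQ} we obtain
\[
\Big|\frac{\Delta\xi}{\Delta t'}+\phi(\chi)\Big|\le c\zeta,\qquad\phi(\xi)-ca\le\frac{\Delta\chi}{\Delta t'}\le6\phi(\xi)-\frac ac .
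\]

While $\xi\ge\frac1{20}$, the variable $\chi$ increases at a speed between two positive absolute constants. So $\xi$ reaches $\frac1{20}$ within a time bounded by an absolute constant. Since $\xi$ has then dropped by at least $\frac1{20}$, at that moment $\chi$ exceeds an absolute constant $\chi_0>0$. As $\chi$ decreases at speed at most $ca$, it stays above $\chi_0/2$ long enough for $\xi$ to fall below $-1$. This again takes a time bounded by an absolute constant, so $\chi$ remains bounded. From then on $\chi$ decreases at speed at least $a/c$. It reaches $-1$ within time $c/a$, and meanwhile $\xi\le-1+c\zeta/a\le-\frac12$.

At this checkpoint all raised levels are at most $-\zeta M^\circ\le-\vartheta\sigma$, so no class fires in the next period. In such a period $y$ decreases, while $Q$, $\sigma$, $\Theta$ and the $s_d$ do not change. By induction, no class ever fires again.
\end{proof}

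\subsection{Proof of Theorem~\ref{thm:main}}
Each requirement that a parameter in \eqref{eq:order} be small consists of finitely many inequalities. The constants in them come from explicit estimates involving the finite data of Section~\ref{sec:machine}, the Lipschitz norm of $\varrho$, and the planar equation in Step 4. Bounds for all of them can be computed. So suitable parameters, and then $\alpha$ and $G_\ast$, can be computed from the machine.

Apply Lemma~\ref{lem:ph} to $G_0(t)=e^{\alpha t}G_\ast(t)$, and let $\bar D$ be the switching function of the resulting pair. Regime 1 alone survives from $u=0$ with probability $\frac12$, so $\Phi(0)\ge\frac12$. Also $\beta_2-\beta_1=\beta\int_0^\infty G$. By \eqref{eq:D}, the function $D(t)=e^{(2\mu-\alpha)t}\bar D(t)/\Phi(0)$ solves \eqref{eq:core} with
\[
\iota(t)=\frac{\beta}{\Phi(0)}\int_0^\infty e^{-(2\mu-\alpha)s}\,G_\ast(t+s)\,\dd s .
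\]
Since $G_\ast$ is bounded, we can choose $\mu$ so large that $|\iota|\le\eta^{16}$.

By Lemmas~\ref{lem:period} and~\ref{lem:stages}, $D$ takes both signs in every stage. If the machine does not halt, there are infinitely many stages. If it halts after $n$ steps, there are at least $n$ stages, and $D$ is eventually nonpositive by Lemma~\ref{lem:halt}. As $D$ and $\bar D$ have the same sign, Lemmas~\ref{lem:hjb} and~\ref{lem:D} complete the proof.\hfill$\square$

\section{Concluding Remarks}\label{sec:disc}

We have shown that the tractability of phase-type ruin models with given thresholds does not extend to deciding whether finitely many thresholds are optimal. The obstruction concerns exact optimality only. If one keeps the optimal thresholds below a level $L$ and discards the others, then by Lundberg's inequality the ruin probability increases by at most $e^{-\min\{\gamma_1,\gamma_2\}L}$. Moreover, for $\beta=0$, Proposition~\ref{prop:easy}(b) shows that infinitely many thresholds can be needed only if $\gamma_1=\gamma_2$.

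Our construction uses a very large number of phases, which depends on the machine. We do not know whether the problem remains undecidable for a fixed number of phases. The construction also relies on complex eigenvalues, so it does not cover hyperexponential claims. Finally, it would be interesting to know whether the same phenomenon occurs for the queueing model of \cite{BMRS} under a holding cost.

\end{document}
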